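\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calC}{\mathcal C}
\newcommand{\bx}{\bm x}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bfeta}{\bm\eta}
\newcommand{\mm}{\mathfrak m}
\newcommand{\KU}{\mathrm{KU}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Conf}{Conf}

\title{Uniform Approximation of Antisymmetric Functions with Fewest Factors: Sharp Asymptotics in High Dimension and Unboundedness in Dimension Three}
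\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K(n,d)$ be the least number of fixed continuous antisymmetric functions of $n$ points in $\R^d$ whose combinations with symmetric coefficients uniformly approximate every continuous antisymmetric function. It is known that $K(n,1)=1$, $K(n,2)=2$ and $K(n,d)\le nd+1$. We prove that
$K(n,d)=\lfloor n/2\rfloor\, d+O_n(\log d)$,
which determines $K(n,d)$ asymptotically in $d$ for every $n$. We then prove that $K(n,3)\ge 2\lfloor\log_2 n\rfloor+1$. So in three dimensions, unlike on the line and in the plane, no number of factors suffices for all particle numbers. The lower bounds hold for arbitrary continuous factors and for approximation in every $\calC^k$ norm. The proofs use a transfer argument in stable cohomotopy, level structures on formal groups, and torsion in the complex $K$-theory of configuration spaces.
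\end{abstract}

\section{Introduction}

A wave function of $n$ identical fermions changes sign when two particles are exchanged. Neural network models of such functions \cite{Pfau,Fu} build this property into the architecture. Symmetric functions are comparatively easy to model, for instance by Deep Sets \cite{Zaheer}. It is therefore natural to put all of the antisymmetry into a few functions $\eta_1,\dots,\eta_K$, chosen once, and to learn only symmetric coefficients:
\begin{equation}\label{eq:ansatz}
 f(\bx)\approx\sum_{j=1}^K g_j(\bx)\,\eta_j(\bx).
\end{equation}
The number $K$ is the number of symmetric functions that must be learned in order to learn one antisymmetric function.

Ganguly, Tran and Sarkar \cite{GTS} showed that a finite $K$ suffices for approximation in every $\calC^k$ norm, independently of the target and of the accuracy. They studied the least $K$ for which the $\eta_j$ generate all antisymmetric polynomials, a number that grows exponentially in $n$ already for $d=2$. Uniform approximation needs far fewer terms: Ye et al.\ \cite{Ye} and Fu \cite{Fu} showed that $nd+1$ suffice. These works leave two questions open. How many terms are actually needed? And can the number be bounded independently of $n$ in the physical dimension $d=3$, as it can for $d\le2$?

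In this paper we answer the first question asymptotically in $d$, for every $n$, and we answer the second in the negative.

\subsection{Background}

Throughout, $n\ge2$ and $\Omega\subset\R^d$ is compact with nonempty interior. A permutation $\sigma\in\calS_n$ acts on $\bx=(\bx_1,\dots,\bx_n)$ by permuting the points. A function $f$ is \emph{symmetric} if $f(\sigma.\bx)=f(\bx)$, and \emph{antisymmetric} if $f(\sigma.\bx)=\sgn(\sigma)f(\bx)$, for all $\sigma$ and $\bx$.

\begin{definition}[Universal family]
A tuple $\bfeta=(\eta_1,\dots,\eta_K)$ of continuous antisymmetric functions $\Omega^n\to\R$ is \emph{universal} if every continuous antisymmetric $f:\Omega^n\to\R$ is a uniform limit of sums $\sum_j g_j\eta_j$ with $g_j$ continuous and symmetric. We call the $\eta_j$ \emph{factors}, and write $K(n,d)$ for the least size of a universal family. The number $K_\C(n,d)$ is defined in the same way with complex-valued functions.
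\end{definition}

Proposition~\ref{prop:criterion} shows that these numbers do not depend on $\Omega$, and that $K_\C=\lceil K/2\rceil$.

Early results on sums like \eqref{eq:ansatz} used a number of terms that depends on the accuracy \cite{Han}, or allowed discontinuous functions when $d>1$ \cite{Hutter}. The following result has neither drawback.

\begin{theorem}[\cite{GTS}]
There are $K\le\binom{\binom n2+dn}{dn}$ antisymmetric polynomials $\eta_j$ such that, for every $k$, every antisymmetric $\calC^k$ function on $\Omega^n$ is a $\calC^k$ limit of sums $\sum_jg_j\eta_j$ with $g_j$ symmetric polynomials.
\end{theorem}

The lower bounds in \cite{GTS} concern generating sets of the polynomial module, and do not apply to general universal families. Chen and Lu \cite{ChenLu} represented continuous antisymmetric functions as $g\circ\bfeta$ with $g$ odd. One of their hypotheses is that $\bfeta$ vanishes only where two particles coincide. Fu \cite{Fu} calls such an $\bfeta$ a \emph{signature encoder}. The best published bound on its size that we know of is the following.

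\begin{theorem}[\cite{Ye,Fu}]\label{thm:known}
For generic $\bv_1,\dots,\bv_{nd+1}\in\R^d$, the Vandermonde determinants $\prod_{i<l}\bv_j\cdot(\bx_i-\bx_l)$ form a universal family. One factor suffices for $d=1$, and two suffice for $d=2$.
\end{theorem}

In the other direction, the Borsuk--Ulam theorem applied to a single pair of particles gives $K(n,d)\ge d$. We know of no published lower bound that grows with $n$. For weaker norms there is no such growth: Carleo and Rossi \cite{CR} proved that for $d\le3$ one fixed complex factor suffices in $H^1$, and two suffice in $H^2$.

\subsection{Our contributions}

We prove two main results.
\begin{enumerate}[label=(\Roman*)]
\item \emph{Sharp asymptotics in the space dimension} (Theorem~\ref{thm:high}). For $d\ge2$ and $h=\lfloor n/2\rfloor$,
\[
 hd-2^{h+3}h^2\log_2d\;\le\;K(n,d)\;\le\;h(d-1)+2 .
\]
In particular, $K(n,d)/d\to\lfloor n/2\rfloor$ as $d\to\infty$.
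\item \emph{Unboundedness in the number of particles} (Theorem~\ref{thm:log}). For $d\ge3$,
\[
 K_\C(n,d)\;\ge\;\lfloor\log_2n\rfloor+\Big\lfloor\frac{d-1}2\Big\rfloor .
\]
In particular, $K(n,3)\ge2\lfloor\log_2n\rfloor+1$.
\end{enumerate}

By (I), the bound $nd+1$ can be halved, and in high dimension the halved bound is asymptotically optimal. By (II), $K(n,d)$ is bounded in $n$ exactly when $d\le2$, and the theorem of Carleo and Rossi has no analogue in the uniform norm for $d=3$.

The lower bounds assume nothing about the form of the factors. They cover determinants, Pfaffians, backflow terms and arbitrary networks, as long as the factors are continuous and do not depend on the target. They also hold for $\calC^k$ approximation and for the nonlinear representations of \cite{ChenLu,Fu} (Corollary~\ref{cor:general}).

There are two limitations. The upper bound in (I) is an existence statement and gives no formula for the factors. Also, we do not determine the order of growth in $n$ for fixed $d\ge3$.

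\subsection{Structure of the paper}

Section~\ref{sec:reduction} reduces the problem to counting sections of a line bundle. Section~\ref{sec:high} proves (I), and Section~\ref{sec:log} proves (II); each says where its methods come from. Table~\ref{tab:summary} summarizes the results. Appendix~\ref{sec:appendix} states the results from homotopy theory that we quote.

\section{Universal families of antisymmetric factors}\label{sec:reduction}

\subsection{Notation}

Let $\Conf_n\subset(\R^d)^n$ be the set of tuples of distinct points. The quotient $B_n=\Conf_n/\calS_n$ is the space of $n$-element subsets of $\R^d$. For $S\in B_n$, let $\R^S$ be the vector space with basis $\{e_{\bm s}\}_{\bm s\in S}$. The \emph{sign bundle} $\lambda$ is the real line bundle on $B_n$ with fiber $\Lambda^n\R^S$ over $S$. Continuous antisymmetric functions $\eta$ on $\Conf_n$ are the same as continuous sections $\eta(\bx)\,e_{\bx_1}\wedge\dots\wedge e_{\bx_n}$ of $\lambda$.

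We will use two simple properties of $\lambda$. On a family of disjoint unions $S\sqcup T$, it is the tensor product of the sign bundles of $S$ and of $T$. On the family of pairs $\{\bv,-\bv\}$ with $|\bv|=1$, it is the tautological line bundle of $\RP^{d-1}$, by the identification $e_{\bv}\wedge e_{-\bv}\mapsto\bv$.

We write $mV$ for the direct sum of $m$ copies of a bundle $V$, and put $L=\lambda\otimes\C$. As a real bundle, $mL=2m\lambda$.

\subsection{Universality via nonvanishing}

The next proposition is essentially contained in \cite{ChenLu,Ye,Fu}. We include the short proof.

\begin{proposition}\label{prop:criterion}
For a tuple $\bfeta$ of real or complex continuous antisymmetric functions on $\Omega^n$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\bfeta$ is universal.
\item Every antisymmetric polynomial is a uniform limit on $\Omega^n$ of sums \eqref{eq:ansatz}.
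\item $\bfeta(\bx)\neq0$ for all $\bx\in\Omega^n\cap\Conf_n$.
\end{enumerate}
Consequently, $K(n,d)$ is the least $K$ for which $K\lambda$ has a nowhere-zero section over $B_n$. It is nondecreasing in $n$, and $K_\C(n,d)=\lceil K(n,d)/2\rceil$.
\end{proposition}

\begin{proof}
Clearly (a) implies (b). Suppose $\bfeta(\bx)=0$ with $\bx\in\Conf_n$, and choose $\bv$ so that the numbers $\bv\cdot\bx_i$ are distinct. The Vandermonde determinant in direction $\bv$ is nonzero at $\bx$, while every sum \eqref{eq:ansatz} vanishes there. So (b) implies (c).

Assume (c), and let $f$ be continuous and antisymmetric. For $\delta>0$ the functions $g_j=f\overline{\eta_j}/(|\bfeta|^2+\delta)$ are symmetric, and
\[
 \Big|f-\sum_jg_j\eta_j\Big|=\frac{\delta\,|f|}{|\bfeta|^2+\delta}.
\]
For $\epsilon>0$, the compact set $\{|f|\ge\epsilon\}$ lies in $\Conf_n$, so $|\bfeta|$ is bounded below on it. Hence the error is at most $\epsilon$ for small $\delta$. This proves (a).

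The set $\Omega$ contains an open ball, which is homeomorphic to $\R^d$. So a real $K$-tuple satisfying (c) gives a nowhere-zero section of $K\lambda$. Conversely, given such a section, normalize it to have length $\prod_{i<l}|\bx_i-\bx_l|$ and extend it by zero. The result is continuous on $(\R^d)^n$ and satisfies (c).

Monotonicity follows by confining all particles but one to a ball and fixing the last one outside it. The formula for $K_\C$ follows from (c) and $\C=\R^2$.
\end{proof}

\begin{corollary}\label{cor:general}
Let $\bfeta$ be a $K$-tuple of real continuous antisymmetric functions on $\Omega^n$, with $K<K(n,d)$. Then some antisymmetric polynomial is at positive uniform distance from the set of all functions $\Psi(\bx,\bfeta(\bx))$ with $\Psi(\bx,0)=0$. In particular, it is not a limit of such functions in any $\calC^k$ norm.
\end{corollary}

\begin{proof}
The tuple $\bfeta$ vanishes at some $\bx\in\Omega^n\cap\Conf_n$. All these functions vanish at $\bx$, and some Vandermonde determinant does not.
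\end{proof}

\section{The number of factors in high space dimension}\label{sec:high}

In this section $d\ge2$ and $h=\lfloor n/2\rfloor$.

\begin{theorem}[Sharp asymptotics]\label{thm:high}
We have
\[
 hd-2^{h+3}h^2\log_2d\;\le\;K(n,d)\;\le\;
 \begin{cases}h(d-1)+1,& n\text{ even},\\ h(d-1)+2,& n\text{ odd}.\end{cases}
\]
\end{theorem}

Both bounds come from grouping the particles into $h$ pairs.

\subsection{The upper bound via matchings}

We first construct a nonvanishing map that is antisymmetric under a subgroup of odd index. We then pass to the whole group by a transfer. The first step is Hopf's use of polynomial multiplication \cite{Hopf}. The second follows an idea of \"Ozaydin \cite{Ozaydin}, with stable cohomotopy in place of ordinary cohomology.

\begin{lemma}\label{lem:matching}
Let $H\le\calS_n$ be the stabilizer of the matching $\{\{1,2\},\dots,\{2h-1,2h\}\}$. Then $H$ has odd index. For $m\ge h(d-1)+1$, the pullback of $m\lambda$ to $\Conf_n/H$ has a nowhere-zero section.
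\end{lemma}

\begin{proof}
The index is $n!/(2^hh!)$, which is the product of the odd numbers up to $n$. Identify $\R^d$ with the real polynomials in one variable of degree less than $d$, and set
\[
 s(\bx)=\prod_{i=1}^h(\bx_{2i-1}-\bx_{2i}).
\]
For $\bx\in\Conf_n$ this is a nonzero polynomial of degree at most $h(d-1)$, hence a nonzero vector of $\R^m$. The group $H$ is generated by the transpositions within a pair and by the exchanges of two pairs. The former are odd and negate $s$. The latter are even and fix $s$. So $s(\sigma.\bx)=\sgn(\sigma)s(\bx)$ for $\sigma\in H$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:high}]
Let $m$ be the claimed bound. By Fact~\ref{fact:model}, we may replace $B_n$ by a homotopy equivalent connected finite complex $B$ of dimension $(n-1)(d-1)$. For even $n$ we have $2m-3=n(d-1)-1$, and for odd $n$ we have $2m-3=(n-1)(d-1)+1$. In both cases $\dim B\le2m-3$. By Fact~\ref{fact:euler}, it suffices to show that the stable cohomotopy Euler class $\gamma=\gamma(m\lambda)$ is zero.

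Let $p$ be the covering of $B$ corresponding to $H$, of odd degree $N$. Let $p'$ be the double covering corresponding to the alternating group. Lemma~\ref{lem:matching} gives $p^*\gamma=0$. Also $p'^*\gamma=0$, because $p'^*\lambda$ is trivial. Applying the transfers of Fact~\ref{fact:euler}, we get $t(p)\gamma=t(p')\gamma=0$. So $\gamma$ is annihilated by
\[
 t(p)-\tfrac{N-1}2\,t(p').
\]
This element is $1$ plus a nilpotent, hence a unit. Therefore $\gamma=0$.
\end{proof}

\subsection{The lower bound via level structures}

Let $r\ge1$ with $2r\le d$. Choose $h$ centers $\bm c_i$ far apart, and place the $i$th pair at $\bm c_i\pm\bv_i$ with $\bv_i\in S^{2r-1}$. If $n$ is odd, fix the last particle elsewhere. This defines a map
\[
 X=(\RP^{2r-1})^h\longrightarrow B_n .
\]
It pulls $L$ back to $L_1\otimes\dots\otimes L_h$, where $L_i$ is the complexified tautological bundle of the $i$th factor.

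For $h=2$, nowhere-zero sections over $X$ are the axial maps that appear in the immersion problem for projective spaces. Astey \cite{Astey} and Davis \cite{Davis} obstructed them using Euler classes in complex cobordism. We follow their strategy for general $h$. To make the computation manageable, we pass to Drinfeld's ring of level structures \cite{Drinfeld}, a device familiar from \cite{HKR}.

For a nonzero element $a$ of a regular local ring $(D,\mm)$, its \emph{order} is the largest $e$ with $a\in\mm^e$. Its \emph{initial form} is its image in $\mm^e/\mm^{e+1}$. The associated graded ring of $D$ is a polynomial ring, so orders add and initial forms multiply.

\begin{lemma}\label{lem:toalgebra}
There is a regular local ring $D$, with a regular system of parameters $t_1,\dots,t_h$, such that:
\begin{enumerate}[label=(\alph*)]
\item the element $2\in D$ is nonzero and has order $2^h-1$;
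\item if $2r\le d$ and $K(n,d)\le2m$, then $(t_1+\dots+t_h)^m\in(t_1^r,\dots,t_h^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $E$, $F$, $D$ and $\phi$ from Fact~\ref{fact:LT}, at height $h$. Comparing the coefficients of $T$ in \eqref{eq:level} shows that $2$ is a unit times $\prod_{a\ne0}\phi(a)$. Modulo $\mm^2$, each $\phi(a)$ with $a\neq 0$ is a nonempty sum of distinct parameters $\phi(e_i)$, so it has order one. This proves (a).

Let $\mathbb T=(S^1)^h$, and let $R=E^{B\mathbb T}$ be the ring spectrum of $E$-valued cochains. Then $\pi_0R=E_0[[x_1,\dots,x_h]]$, where $x_i$ is the Euler class of the $i$th universal line bundle $U_i$. The map $\pi_0R\to D$ given by $x_i\mapsto\phi(e_i)$ is a surjection of regular local rings. Its kernel is therefore generated by a regular sequence. Hence
\[
 \overline D=D/(\phi(e_1)^r,\dots,\phi(e_h)^r)
\]
is also a quotient of $\pi_0R$ by a regular sequence. By Fact~\ref{fact:quotient}, there is an $R$-module $M$ with a unital product and $\pi_0M=\overline D$.

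Let $S^1$ act on $S^{2r-1}\times S^1$ with weight $1$ on the first factor and weight $2$ on the second. The action is free, with quotient $\RP^{2r-1}$. So, up to homotopy, $X$ is obtained from $B\mathbb T$ by passing successively to the sphere bundles of the $2h$ bundles $rU_i$ and $U_i^{\otimes2}$. Under this identification $U_i$ pulls back to $L_i$. The Euler classes of these bundles are $x_i^r$ and $[2]_F(x_i)$. The Gysin cofiber sequences give an equivalence of $R$-modules under $R$,
\[
 E^X\simeq\bigwedge_{i=1}^h\big(R/x_i^r\wedge R/[2]_F(x_i)\big),
\]
with all smash products taken over $R$.

Each of these Euler classes is zero in $\overline D$. So the unit $R\to M$ extends over each of the $2h$ factors. Multiplying the extensions in $M$ gives an $R$-linear map $E^X\to M$ that sends $1$ to $1$. Thus any element of $\pi_0R$ that vanishes in $E^0(X)$ also vanishes in $\overline D$.

If $K(n,d)\le2m$, then $m(L_1\otimes\dots\otimes L_h)$ has a nowhere-zero section over $X$. Its Euler class $(x_1+_F\dots+_Fx_h)^m$ is then zero in $E^0(X)$, and hence in $\overline D$. Finally, $y+_Fz=y+z\,u(y,z)$ for a power series $u$ with constant term $1$. By induction,
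\[
 \phi(e_1)+_F\dots+_F\phi(e_h)=\sum_i\varepsilon_i\phi(e_i)
\]
with units $\varepsilon_i\in D$. The parameters $t_i=\varepsilon_i\phi(e_i)$ satisfy (b).
\end{proof}

In characteristic two, a power of a sum can fall into $(t_1^r,\dots,t_h^r)$ very early, because squaring is additive. The next lemma shows that this does not happen when $2\ne0$ and $r$ is large.

\begin{lemma}\label{lem:algebra}
Let $(D,\mm)$ be a regular local ring with regular system of parameters $t_1,\dots,t_h$, in which $2$ is nonzero and has order $\delta\ge1$. Let $Q=2^j$, and let $r$ be a positive multiple of $Q$ with $\delta h\log_2r\le Q-1$. Then
\[
 (t_1+\dots+t_h)^{h(r-Q)}\notin I:=(t_1^r,\dots,t_h^r).
\]
\end{lemma}

\begin{proof}
Put $m=h(r-Q)$. Modulo $I$, the power is congruent to
\[
 f=\sum_\alpha\binom m\alpha t^\alpha,
\]
where the sum is over multi-indices with $|\alpha|=m$ and all $\alpha_i\le r-1$. Write $\alpha_i=r-1-\beta_i$. Then $\beta_i\ge0$ and $\sum_i(\beta_i+1)=hQ$.

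Let $s(a)$ be the number of ones in the binary expansion of $a$. This function is subadditive, and $s(a)\le\log_2(a+1)$. By Legendre's formula, the $2$-adic valuation of $\binom m\alpha$ is $\sum_is(\alpha_i)-s(m)$. The inequality of arithmetic and geometric means gives
\[
 \sum_is(\alpha_i)\;\ge\;h\,s(r-1)-\sum_i\log_2(\beta_i+1)\;\ge\;h\,s(r-1)-hj ,
\]
and the last inequality is strict unless every $\beta_i$ equals $Q-1$. In that case equality holds throughout, since the last $j$ binary digits of $r-1$ are ones.

So the valuation has a unique minimum, attained at $\alpha^0=(r-Q,\dots,r-Q)$. Its value $\nu$ there satisfies $\nu\le h\,s(r-Q)\le h\log_2r$. The term $\alpha^0$ of $f$ has order $m+\delta\nu$, and every other term has larger order. Hence the initial form of $f$ is
\[
 P^\nu\,(T_1\cdots T_h)^{r-Q}\in(D/\mm)[T_1,\dots,T_h],
\]
where $P$ is the initial form of $2$ and $T_i$ is that of $t_i$. The nonzero form $P^\nu$ has degree $\delta\nu\le Q-1$. So all exponents in the initial form of $f$ are at most $r-1$, and it does not lie in $(T_1^r,\dots,T_h^r)$.

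On the other hand, $T_1^r,\dots,T_h^r$ is a regular sequence. Therefore the initial form of every nonzero element of $I$ lies in $(T_1^r,\dots,T_h^r)$ \cite{VV}. Thus $f\notin I$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:high}]
Let $Q$ be the least power of two with $Q\ge2^hh\log_2d$. Then $Q<2^{h+1}h\log_2d$, so it suffices to prove $K(n,d)\ge hd-4hQ$. We may assume $d>4Q$.

Put $r=Q\lfloor d/(2Q)\rfloor$. Then $d/2-Q<r\le d/2$, and
\[
 (2^h-1)\,h\log_2r\le Q-h\log_2d\le Q-1 .
\]
Lemmas~\ref{lem:toalgebra} and~\ref{lem:algebra} now give $K(n,d)>2h(r-Q)>hd-4hQ$.
\end{proof}

\section{The number of factors for many particles}\label{sec:log}

In this section $d\ge3$ and $b=\lfloor(d-1)/2\rfloor\ge1$.

\begin{theorem}[Logarithmic lower bound]\label{thm:log}
We have $K_\C(n,d)\ge\lfloor\log_2n\rfloor+b$. In particular,
\[
 K(n,3)\ge2\lfloor\log_2n\rfloor+1 .
\]
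\end{theorem}

\begin{corollary}\label{cor:combined}
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $d\ge3$,
\[
 K(n,d)\ge c\,\big(d\min\{n,\log d\}+\log n\big).
\]
\end{corollary}

Two natural approaches to Theorem~\ref{thm:log} fail for $d=3$. Independent pairs, as in Section~\ref{sec:high}, need only four factors: regard the $\bv_i$ as imaginary quaternions and take the coordinates of $\bv_1\cdots\bv_h$. Mod $2$ cohomology does not help either, since the results of \cite{CCKN} imply that $w_1(\lambda)^4=0$ for every $n$.

We will instead let clusters of particles rotate around one another, and measure the order of $L-1$ in complex $K$-theory. Euler classes in $K$-theory were used for a related Borsuk--Ulam problem by Stolz \cite{Stolz}.

\subsection{Nested rotations of clusters}

For a finite complex $Y$, define
\[
 Y'=(S^1\times Y\times Y)\big/\,(\bw,y_1,y_2)\sim(-\bw,y_2,y_1).
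\]
For a real or complex line bundle $\ell$ on $Y$, let $\ell'$ be the line bundle on $Y'$ with fiber $\ell_{y_1}\otimes\ell_{y_2}$, glued by exchanging the tensor factors. This construction commutes with complexification.

Let $Y_1=\RP^{2b}$, with tautological bundle $\lambda_1$, and put $Y_{j+1}=Y_j'$ and $\lambda_{j+1}=\lambda_j'$. The following configurations are the usual iterated compositions in the little disks operad.

\begin{lemma}\label{lem:clusters}
For each $j\ge1$ there is a continuous map $c_j:Y_j\to B_{2^j}$ with $c_j^*\lambda\cong\lambda_j$, all of whose configurations lie in the closed unit ball.
\end{lemma}

\begin{proof}
Let $c_1([\bv])=\{\bv,-\bv\}$ for $\bv\in S^{2b}\subset\R^d$. Regard $S^1$ as a unit circle in $\R^d$, and set
\[
 c_{j+1}([\bw,y_1,y_2])=\Big(\frac{\bw}2+\frac14c_j(y_1)\Big)\cup\Big(-\frac{\bw}2+\frac14c_j(y_2)\Big).
\]
This is well defined. The two clusters are disjoint and lie in the unit ball. The sign line of their union is the tensor product of their sign lines. Both clusters have even size, so exchanging them introduces no sign. Hence $c_{j+1}^*\lambda\cong(c_j^*\lambda)'$.
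\end{proof}

\subsection{Doubling the torsion in $K$-theory}

Let $\KU$ be the complex $K$-theory spectrum, and write $\KU[Y]=\KU\wedge Y_+$. We regard a class in $\KU^0(Y)$ as a $\KU$-linear map $\KU[Y]\to\KU$. Equalities between maps are understood up to homotopy.

Let $M_q$ be the cofiber of multiplication by $q$ on the sphere spectrum $S^{-1}$. It has one cell in dimension $-1$ and one in dimension $0$. Put $N_q=\KU\wedge M_q$, and let $\pi_q:N_q\to\KU$ be induced by projection to the top cell. The homotopy classes of $\KU$-linear maps $N_q\to\KU$ form a cyclic group of order $q$, generated by $\pi_q$.

\begin{definition}[Witness]
Let $\ell$ be a complex line bundle on a finite complex $Y$. A \emph{witness of order $q$} for $(Y,\ell)$ is a $\KU$-linear map $z:N_q\to\KU[Y]$ such that
\[
 [\ell]\circ z=\pi_q\qquad\text{and}\qquad[1]\circ z=0 ,
\]
where $[1]$ is the class of the trivial line bundle.
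\end{definition}

If such a witness exists and $a([\ell]-[1])=0$ for an integer $a$, then $a\pi_q=0$, so $q$ divides $a$.

The next lemma is the main step. Its mechanism is that the square of a mod $q$ class lifts to a mod $2q$ class. This goes back to Browder \cite{Browder} in ordinary homology. Related operations in $K$-theory were constructed by McClure \cite[Ch.~IX]{BMMS}.

\begin{lemma}[Doubling]\label{lem:doubling}
Let $q$ be even. If $(Y,\ell)$ has a witness of order $q$, then $(Y',\ell')$ has a witness of order $2q$.
\end{lemma}

\begin{proof}
For a $\KU$-module $N$, define
\[
 \mathcal D(N)=(S^1_+\wedge N\wedge_{\KU}N)_{h\Z/2},
\]
where $\Z/2$ acts antipodally on $S^1$ and exchanges the copies of $N$. This is a functor with $\mathcal D(0)=0$ and $\mathcal D(\KU[Y])=\KU[Y']$. Let $\mu:\mathcal D(\KU)=\KU[\RP^1]\to\KU$ be induced by collapsing $\RP^1$ to a point. By Fact~\ref{fact:K}(b),
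\begin{equation}\label{eq:power}
 \mu\circ\mathcal D([\ell])=[\ell'],\qquad\mu\circ\mathcal D([1])=[1].
\end{equation}

We claim that there is a $\KU$-linear map $\kappa:N_{2q}\to\mathcal D(N_q)$ with
\begin{equation}\label{eq:kappa}
 \mu\circ\mathcal D(\pi_q)\circ\kappa=\pi_{2q}.
\end{equation}
Granting this, let $z$ be a witness of order $q$, and put $z'=\mathcal D(z)\circ\kappa$. By \eqref{eq:power} and \eqref{eq:kappa},
\[
 [\ell']\circ z'=\mu\circ\mathcal D([\ell]\circ z)\circ\kappa=\pi_{2q},
 \qquad
 [1]\circ z'=\mu\circ\mathcal D([1]\circ z)\circ\kappa=0 .
\]
So $z'$ is the required witness.

It remains to construct $\kappa$. We have $\mathcal D(N_q)=\KU\wedge Z$ for the finite spectrum
\[
 Z=(S^1_+\wedge M_q\wedge M_q)_{h\Z/2}.
\]
The map $\mu\circ\mathcal D(\pi_q)$ is induced by the corresponding map of spectra $\rho:Z\to S^0$. The spectrum $M_{2q}$ is dual to the mod $2q$ Moore spectrum. So it suffices to show that
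\[
 \rho_*:\KU_0(Z;\Z/2q)\longrightarrow\KU_0(S^0;\Z/2q)=\Z/2q
\]
is surjective.

We first check this in ordinary homology. The cellular chain complex $C$ of $M_q$ has generators $u$ in degree $-1$ and $v$ in degree $0$, with $\partial v=qu$. The spectrum $Z$ is the mapping torus of the exchange $\tau$ on $M_q\wedge M_q$. Its chain complex is $(C\otimes C)\oplus e(C\otimes C)$, where $e$ has degree one and
\[
 \partial(ey)=y-\tau y-e\,\partial y .
\]
We have $\partial(v\otimes v)=q(u\otimes v+v\otimes u)$, $\partial(u\otimes v)=-q\,u\otimes u$ and $\tau(u\otimes v)=v\otimes u$. Therefore
\[
 \partial\big(v\otimes v+q\,e(u\otimes v)\big)=2q\,u\otimes v+q^2\,e(u\otimes u).
\]
The right side is divisible by $2q$, because $q$ is even. So $v\otimes v+q\,e(u\otimes v)$ defines a class in $H_0(Z;\Z/2q)$. The map $\rho$ sends $v\otimes v$ to $1$ and $e(u\otimes v)$ to $0$, so it sends this class to $1$.

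Now consider the Atiyah--Hirzebruch spectral sequence for $\KU_*(Z;\Z/2q)$. Its coefficients are concentrated in even degrees, so the first possible differential is $d_3$. The spectrum $Z$ has no cells below dimension $-2$. Hence our class, which lies in filtration $0$, supports no differential. It therefore lifts to $\KU_0(Z;\Z/2q)$. By naturality of the spectral sequence, $\rho_*$ sends the lift to $1$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Put $\ell_j=\lambda_j\otimes\C$ and $q=2^b$. By Fact~\ref{fact:K}(a), the classes $[1]$ and $[\ell_1]-[1]$ define an equivalence of $\KU$-modules $\KU\oplus\KU/q\to\KU^{Y_1}$. Its dual is an equivalence $\KU[Y_1]\simeq\KU\oplus N_q$. Under it, $[1]$ is the first projection, and $[\ell_1]-[1]$ is the second projection followed by $\pm\pi_q$. So the inclusion of the second summand is, up to sign, a witness of order $2^b$ for $(Y_1,\ell_1)$.

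By Lemma~\ref{lem:doubling}, $(Y_j,\ell_j)$ has a witness of order $2^{b+j-1}$ for every $j$.

Let $j=\lfloor\log_2n\rfloor$ and $m=K_\C(n,d)$. Add $n-2^j$ fixed particles outside the unit ball to the configurations of Lemma~\ref{lem:clusters}. This gives a map $Y_j\to B_n$ that pulls $L$ back to $\ell_j$. By Proposition~\ref{prop:criterion}, $m\ell_j$ has a nowhere-zero section. The Koszul complex of that section is exact, so $(1-[\ell_j])^m=0$ in $\KU^0(Y_j)$. Since $[\ell_j]^2=1$, this says that
\[
 2^{m-1}(1-[\ell_j])=0 .
\]
The witness shows that $2^{b+j-1}$ divides $2^{m-1}$. Hence $m\ge b+j$. The bound on $K(n,3)$ follows from $K\ge2K_\C-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:combined}]
Theorem~\ref{thm:log} gives the term $\log n$, and it gives the whole claim when $d$ is bounded. For large $d$, put $h'=\min\{\lfloor n/2\rfloor,\lfloor\frac12\log_2d\rfloor\}$. Then $2^{h'+3}h'\log_2d\le d/2$. Monotonicity and Theorem~\ref{thm:high} give $K(n,d)\ge K(2h',d)\ge h'd/2$.
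\end{proof}

\begin{remark}
For four particles in three dimensions, Theorems~\ref{thm:high} and~\ref{thm:log} meet and give $K(4,3)=5$. Theorem~\ref{thm:known} gives $13$ in this case. In particular, the two complex factors that suffice in $H^2$ \cite{CR} cannot be replaced by any two that work in the uniform norm once $n\ge4$.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$n$ & $d$ & Lower bound & Upper bound & Bound of \cite{Ye,Fu}\\
\hline
any & $1$ or $2$ & $d$ & $d$ & $d$\\
$4$ & $3$ & $5$ & $5$ & $13$\\
any & $3$ & $2\lfloor\log_2n\rfloor+1$ & $n+1$ & $3n+1$\\
any & large & $\lfloor n/2\rfloor d-O_n(\log d)$ & $\lfloor n/2\rfloor(d-1)+2$ & $nd+1$\\
\hline
\end{tabular}
\caption{Bounds on the number $K(n,d)$ of real factors. The first row was known. The number of complex factors is $\lceil K(n,d)/2\rceil$.}
\label{tab:summary}
\end{table}

\appendix
\section{Necessary results from homotopy theory}\label{sec:appendix}

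We collect here the published results used in the proofs.

\begin{fact}[Cell model \cite{BZ}]\label{fact:model}
The space $\Conf_n$ has an $\calS_n$-equivariant deformation retract that is a finite free $\calS_n$-CW complex of dimension $(n-1)(d-1)$.
\end{fact}

\begin{fact}[Stable cohomotopy Euler class \cite{Crabb,CJ}]\label{fact:euler}
Let $V$ be a real vector bundle of rank $m$ over a connected finite complex $B$. It has a natural Euler class $\gamma(V)$ in the zeroth stable cohomotopy group of the Thom spectrum $B^{-V}$. This group is a module over the stable cohomotopy ring $\omega^0(B)$.
\begin{enumerate}[label=(\alph*)]
\item If $V$ has a nowhere-zero section, then $\gamma(V)=0$. The converse holds when $\dim B\le2m-3$.
\item A covering $p$ of $B$ of finite degree $N$ has a transfer $p_!$, and $p_!p^*\gamma(V)=t(p)\gamma(V)$, where $t(p)=p_!(1)\in\omega^0(B)$. The element $t(p)-N$ vanishes on a point, and so is nilpotent.
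\end{enumerate}
\end{fact}

\begin{fact}[Morava $E$-theory and level structures]\label{fact:LT}
For each $h\ge1$ there is an even periodic $E_\infty$ ring spectrum $E$ with $E_0=W(\overline{\mathbb F}_2)[[u_1,\dots,u_{h-1}]]$, whose formal group law $F$ is the universal deformation of a formal group law of height $h$ over $\overline{\mathbb F}_2$ \cite{GH}. The Euler class of a tensor product of complex line bundles is the $F$-sum of their Euler classes.

By \cite[Prop.~4.3]{Drinfeld}, there is a finite flat local $E_0$-algebra $(D,\mm)$ with the same residue field, together with a homomorphism $\phi:(\Z/2)^h\to(\mm,+_F)$, with the following properties. The ring $D$ is regular. The images $\phi(e_1),\dots,\phi(e_h)$ of the standard basis form a regular system of parameters. Finally,
\begin{equation}\label{eq:level}
 [2]_F(T)=U(T)\prod_{a\in(\Z/2)^h}(T-\phi(a))
\end{equation}
for a unit $U\in D[[T]]$.
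\end{fact}

\begin{fact}[Regular quotients {\cite[Ch.~V]{EKMM}, \cite{Strickland}}]\label{fact:quotient}
Let $R$ be an even periodic $E_\infty$ ring spectrum, and let $g_1,\dots,g_s$ be a regular sequence in $\pi_0R$. Write $R/g$ for the cofiber of multiplication by $g$. Then $M=R/g_1\wedge_R\dots\wedge_RR/g_s$ has $\pi_0M=\pi_0R/(g_1,\dots,g_s)$. It admits an $R$-linear product $M\wedge_RM\to M$ for which $R\to M$ is a two-sided unit up to homotopy.
\end{fact}

\begin{fact}[Complex $K$-theory]\label{fact:K}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $\KU^1(\RP^{2b})=0$ and $\KU^0(\RP^{2b})=\Z\oplus\Z/2^b$. The summands are generated by $[1]$ and $[\ell]-[1]$, where $\ell$ is the complexified tautological bundle \cite[Thm.~7.3]{Adams}.
\item The spectrum $\KU$ is an $E_\infty$ ring spectrum whose power operations are induced by tensor products \cite[Ch.~VIII]{BMMS}. That is, the external square in $\KU^0((Y\times Y)_{h\Z/2})$ of the class of a vector bundle $V$ is the class of $V\boxtimes V$, with $\Z/2$ exchanging the factors. Restricting to $Y'$ gives \eqref{eq:power}.
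\end{enumerate}
\end{fact}

\end{document}
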